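# The Square-Root Cost of Learning Sparse Doubly-Selective Channels Without Data Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing suggests that a doubly-selective channel with $D$ nonzero coefficients among $N$ delay-Doppler bins can be learned at a cost of about $D$ signal space dimensions. This count leaves out the interference that the data cause to the pilots. This paper shows that the cost is instead of order $\sqrt{DN}$ when a linear front end, chosen independently of the channel, must remove the data exactly. The setting is the on-grid model with $L$ delays and $Q$ Doppler shifts, where $N=LQ$ is at most the packet length and $D\ge\max\{L/Q,Q/L\}$. Every such scheme with training energy $\mathcal E$ and overhead $R$ has worst-case mean squared error at least $c(D/\mathcal E)\exp(c\sqrt{DN}/R)$, even if an oracle tells the estimator the sparsity pattern. Two random pilot designs that combine tones and impulses are then given for packet lengths that are powers of two and at least $4N$. The first has overhead $O(\sqrt{DN})$ and, for each sparsity pattern, gives the oracle estimator error $O(D/\mathcal E)$ with probability at least $0.9$. The overhead bound is therefore sharp up to constants. The second needs no oracle and attains error $O(D\log N/\mathcal E)$ at the price of two logarithmic factors in the overhead.**

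## I. Introduction

A coherent receiver usually learns the channel from training signals that share a packet with the data. Training consumes two resources: transmit energy, and signal space dimensions that could have carried information. For a doubly-selective channel with $N$ resolvable delay-Doppler bins, conventional methods give up on the order of $N$ dimensions. With training energy $\mathcal E$, their mean squared error (MSE) is of order $N/\mathcal E$.

Bajwa, Sayeed and Nowak [1] showed that both figures can be reduced when only $D\ll N$ channel coefficients are nonzero. Their multicarrier scheme attains squared error $O(D\log N/\mathcal E)$ with $O(D\log^5N_o)$ pilots, where $N_o$ is the packet length. Their benchmark is an ideal estimator that knows the sparsity pattern, for which they count $D$ pilots. Sparsity thus appears to reduce the loss in spectral efficiency by a factor of about $N/D$.

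That count rests on an approximation [1, eq. (21)] in which the channel acts diagonally on the signaling basis, so that the data never reach the pilots. Time shifts and frequency shifts do not commute, however, and no basis diagonalizes them all. How training should be combined with data transmission is left open in [1, Sec. V].

This paper determines how much of the saving survives when the data must be removed exactly by a channel-independent linear front end. We use the discrete-time model of [1], with $L$ delays, $Q$ Doppler shifts and $N=LQ\le N_o$, and consider sparsity levels

$$\max\{L/Q,\;Q/L\}\le D\le N. \tag{1}$$

The factor $N/D$ turns out to become $\sqrt{N/D}$. Theorem 1 shows that the MSE grows exponentially as the overhead drops below order $\sqrt{DN}$, whatever the pilot, the linear modulation and the estimator. When $N_o\ge 4N$ is a power of two, Theorem 2 gives a random design that meets this bound up to a constant for the ideal estimator. Under the same condition, Theorem 3 meets it up to logarithmic factors without an oracle.

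### A. Relationship to Previous Work

Exact separation of pilots and data is a classical design requirement. It appears in the optimal training designs of Ma, Giannakis and Ohno [2] and Kannu and Schniter [3], and in embedded delay-Doppler pilots [4], [5]. Romano et al. [6] have recently studied exact conditions for it. The designs in [2]–[5] have overhead of order $N$.

Cheng et al. [7] combined guarded pilot tones with compressed sensing for channels that are sparse in delay. Benzine et al. [8] compared the pilot and guard overheads of several specific waveforms under structured random models of sparsity. These are the closest earlier works. For arbitrary sparsity patterns, guarded tones alone cost on the order of $Q\min\{D,L\}$ dimensions, since $\min\{D,L\}$ coefficients may share one Doppler shift. Guarded impulses likewise cost $L\min\{D,Q\}$. When $L=Q=D$, both costs are of order $N$, whereas $\sqrt{DN}=N^{3/4}$. We know of no earlier lower bound that holds for all waveforms and exceeds the usual compressed sensing order $D\log(eN/D)$ by a power of $N$.

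Several tools in the proofs come from elsewhere. Lemma 2 uses the standard-monomial count from the theory of noncommutative Gröbner bases [9], and was suggested by Bernstein's inequality for modules over the Weyl algebra [10]. Sensing an array along both rows and columns is the principle of product codes, and was used for sparse Fourier transforms with random supports in [11]. Hashing by odd multipliers in stages of decreasing size follows [12]. Theorem 3 uses a penalized Dantzig selector [13], model-based hard thresholding [14], [15], and a restricted isometry theorem from [16].

*Notation:* Vectors and matrices are in boldface, and $(\cdot)^\dagger$ is the conjugate transpose. We write $e(\theta)=e^{j2\pi\theta}$ and $[m]=\{0,\dots,m-1\}$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius, and $\mathbf P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. The symbols $c,c_1,c_2,\dots$ are positive absolute constants, and $c$ may change between occurrences.

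*Organization:* Section II sets up the model. Section III states the lower bound, Section IV presents the two designs, and Section V discusses the scope of the results. The theorems are proved in the Appendix.

## II. Channel and Training Model

### A. Doubly-Selective Channels: Virtual Representation

We use the model [1, eq. (8)] with $Q=2K+1$. A known modulation of the output moves the Doppler indices from $\{-K,\dots,K\}$ to $[Q]$. Throughout, $L,Q\ge2$ and $N=LQ\le N_o$.

Put $\Lambda=[L]\times[Q]$ and $\tilde N_o=N_o+L-1$. For $(\ell,k)\in\Lambda$, define $\boldsymbol\Pi_{\ell,k}:\mathbb C^{N_o}\to\mathbb C^{\tilde N_o}$ by

$$(\boldsymbol\Pi_{\ell,k}\mathbf x)_t=e(kt/N_o)\,x_{t-\ell},\qquad t\in[\tilde N_o],$$

where $x_t=0$ for $t\notin[N_o]$. A packet that carries a pilot $\mathbf x$ and data $\mathbf d$ is received as

$$\mathbf y=\sum_{\lambda\in\Lambda}h_\lambda\boldsymbol\Pi_\lambda(\mathbf x+\mathbf d)+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I).$$

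The channel $\mathbf h$ is deterministic and unknown. It is $D$-sparse if it has at most $D$ nonzero entries. We also view it as an $L\times Q$ array, in which a *row* has a fixed delay and a *column* has a fixed Doppler shift.

### B. Interference-Free Training

*Definition 1 (Interference-Free Scheme):* An interference-free scheme consists of a pilot $\mathbf x\in\mathbb C^{N_o}$ with $\|\mathbf x\|^2\le\mathcal E$, a data subspace $\mathcal S\subset\mathbb C^{N_o}$, and a subspace $\mathcal V\subset\mathbb C^{\tilde N_o}$ such that

$$\mathcal V\perp\boldsymbol\Pi_\lambda\mathcal S\quad\text{for every }\lambda\in\Lambda. \tag{2}$$

The estimator observes $\mathbf P_{\mathcal V}\mathbf y$. The *overhead* is $\tilde N_o-\dim\mathcal S$. A *random* scheme is drawn independently of the channel and the noise, and is known at both ends.

Any linear front end that removes the data for every 1-sparse channel satisfies (2), with $\mathcal V$ its row space. The pilot need not be orthogonal to $\mathcal S$, so superimposed and code-multiplexed pilots are covered.

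By (2), the observation is $\mathbf X\mathbf h+\mathbf P_{\mathcal V}\mathbf z$, where $\mathbf X$ has columns $\mathbf P_{\mathcal V}\boldsymbol\Pi_\lambda\mathbf x$. As in [1], the *ideal estimator* is told the sparsity pattern $\mathcal I$ and applies least squares to the corresponding columns $\mathbf X_{\mathcal I}$. The oracle informs only the estimator and does not alter $\mathcal V$. The resulting MSE is

$$\mathrm{MSE}_*(\mathcal I)=\operatorname{tr}\big((\mathbf X_{\mathcal I}^\dagger\mathbf X_{\mathcal I})^{-1}\big)\ge|\mathcal I|/\mathcal E, \tag{3}$$

taken to be infinite if the matrix is singular. The inequality follows from the arithmetic-harmonic mean inequality, since each column has squared norm at most $\mathcal E$.

## III. Interference-Free Channel Learning: A Lower Bound

The channels that force a large overhead are those whose coefficients form a single cluster. Clustering is also the physical reason for sparsity given in [1].

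*Theorem 1:* Let $L,Q\ge2$ and $N\le N_o$.

(i) Consider an interference-free scheme with overhead at most $R$. For every rectangle $\mathcal B\subset\Lambda$ of $a$ consecutive delays and $b$ consecutive Doppler shifts,

$$\mathrm{MSE}_*(\mathcal B)\ge c_1\frac{ab}{\mathcal E}\exp\Big(c_1\frac{\min\{aQ,bL\}}{R}\Big).$$

(ii) Let $D$ satisfy (1). For every random interference-free scheme whose overhead never exceeds $R$, and every estimator $\widehat{\mathbf h}$,

$$\sup_{\mathbf h\ D\text{-sparse}}\mathbb E\|\widehat{\mathbf h}-\mathbf h\|^2\ge c_2\frac D{\mathcal E}\exp\Big(c_2\frac{\sqrt{DN}}{R}\Big).$$

The bound still holds if the supremum is restricted to channels supported on one suitable rectangle of at most $D$ bins.

The proof, given in Appendix A, has an algebraic half and an analytic half. A small overhead means that the shifts of $\mathcal V$ within the channel spread span a small space. An algebraic argument shows that shifts far beyond the spread then also span a small space. This forces $\mathcal V$ to miss most of the time-frequency plane at the resolution needed to see an $a\times b$ cluster.

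By Theorem 1, an MSE of order $D/\mathcal E$ requires an overhead of order $\sqrt{DN}$. An MSE of order $D\log N/\mathcal E$ requires an overhead of order $\sqrt{DN}/\log\log N$.

## IV. Interference-Free Channel Learning: Tone-and-Impulse Signaling

A guarded tone takes one Fourier sample of every column of $\mathbf h$ and costs about $2Q$ dimensions. A guarded impulse takes one Fourier sample of every row and costs about $2L$. A sparse array may have crowded rows and crowded columns, but few of its entries can lie in both. We therefore use the two kinds of pilot together.

### A. Sensing Phase

In this section $N_o\ge4N$ is a power of two. Let $m_2$ be the least power of two with $m_2\ge Q$, and put $m_1=N_o/(2m_2)$. Then $m_1\ge L$.

A *tone probe* with label $f\in\mathbb Z_{m_1}$ and energy $\epsilon$ returns

$$\sqrt\epsilon\sum_{\ell}h_{\ell,k}\,e(-f\ell/m_1)+\text{noise},\qquad k\in[Q]. \tag{4}$$

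An *impulse probe* with label $g\in\mathbb Z_{m_2}$ and energy $\epsilon$ returns

$$\sqrt\epsilon\sum_{k}h_{\ell,k}\,e(k\ell/N_o)\,e(-gk/m_2)+\text{noise},\qquad \ell\in[L]. \tag{5}$$

*Lemma 1:* Take any list of $r$ tone probes and $r'$ impulse probes, possibly with repeated labels, whose energies sum to at most $\mathcal E/2$. There is an interference-free scheme with overhead at most $L+2Qr+2Lr'$ in which the receiver can produce all the values (4) and (5) with independent $\mathcal{CN}(0,8)$ noise terms. It does so by applying a linear map to $\mathbf P_{\mathcal V}\mathbf y$ and adding independent zero-mean noise.

*Proof:* Let $\mathbf J:\mathbb C^{\tilde N_o}\to\mathbb C^{N_o}$ add the last $L-1$ samples to the first $L-1$. Then $\mathbf J\mathbf J^\dagger\preceq2\mathbf I$, and $\mathbf C_\lambda=\mathbf J\boldsymbol\Pi_\lambda$ is a cyclic time-frequency shift. Let $\boldsymbol\phi_\nu$ have entries $e(\nu t/N_o)/\sqrt{N_o}$, and let $\boldsymbol\delta_t$ be the standard basis, indexed modulo $N_o$. Then

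$$\mathbf C_{\ell,k}\boldsymbol\phi_{2m_2f}=e(-f\ell/m_1)\,\boldsymbol\phi_{2m_2f+k},\qquad 
\mathbf C_{\ell,k}\boldsymbol\delta_{-2m_1g}=e(k\ell/N_o)\,e(-gk/m_2)\,\boldsymbol\delta_{\ell-2m_1g}.$$

Each of the families $\{\boldsymbol\phi_{2m_2f+k}\}_{f,k}$ and $\{\boldsymbol\delta_{\ell-2m_1g}\}_{g,\ell}$ is orthonormal. If $\mathbf v=\sum\alpha_{f,k}\boldsymbol\phi_{2m_2f+k}$, Parseval's identity gives

$$\sum_{i\in[m_2]}|v_{t+2m_1i}|^2=\frac{m_2}{N_o}\sum_k\Big|\sum_f\alpha_{f,k}\,e(ft/m_1)\Big|^2.$$

The right side has period $m_1$ in $t$. Hence exactly half the energy of $\mathbf v$ lies at times whose residue modulo $2m_1$ is in $[m_1]$. The second family is supported at those times. The cosine of the angle between the two spans is therefore at most $1/\sqrt2$, and the Gram matrix of the union has its eigenvalues in $[1/4,2]$.

Let $\mathbf x$ be the sum of the waveforms $\boldsymbol\phi_{2m_2f}$ and $\boldsymbol\delta_{-2m_1g}$ over the labels in use, each weighted by the square root of the total energy of its label. Then $\|\mathbf x\|^2\le\mathcal E$. Let $\mathcal W$ be spanned by the members of the two families whose labels are in use, and set

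$$\mathcal V=\mathbf J^\dagger\mathcal W,\qquad \mathcal S=\Big(\sum_{\lambda\in\Lambda}\mathbf C_\lambda^\dagger\mathcal W\Big)^\perp.$$

Condition (2) holds. The sum is spanned by at most $(2Q-1)r$ tones and $(2L-1)r'$ impulses, which gives the overhead bound.

The receiver computes $\mathbf P_{\mathcal W}\mathbf J\mathbf y$ from $\mathbf P_{\mathcal V}\mathbf y$ and expands it in the above basis of $\mathcal W$. This gives (4) and (5) for each distinct label, with noise covariance at most $8\mathbf I$. If a label of total energy $\epsilon$ is shared by probes of energies $\epsilon_i$, its outputs are copied with factors $\sqrt{\epsilon_i/\epsilon}$. This map is an isometry, so the covariance bound persists. Adding independent Gaussian noise brings the covariance to exactly $8\mathbf I$. ■

The noise in Lemma 1 has the same law for all choices of labels. When the labels are random, it is therefore independent of them.

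### B. Estimation Phase

We first consider the ideal estimator, for which no logarithmic factor is lost.

*Theorem 2:* Let $N_o\ge4N$ be a power of two and let $D$ satisfy (1). There is a random interference-free scheme with overhead at most $c_3\sqrt{DN}$ such that, for every $\mathcal I\subset\Lambda$ with $|\mathcal I|\le D$,

$$\Pr\big(\mathrm{MSE}_*(\mathcal I)\le c_4D/\mathcal E\big)\ge0.9.$$

The proof is in Appendix B. Theorem 1(i) applies to every realization of a random scheme. The least overhead at which the conclusion of Theorem 2 can hold is therefore $\Theta(\sqrt{DN})$.

To dispense with the oracle, we use one published result. Say that $\boldsymbol\Phi$ has the *restricted isometry property (RIP) of order $s$* if

$$\tfrac89\|\mathbf v\|^2\le\|\boldsymbol\Phi\mathbf v\|^2\le\tfrac{10}9\|\mathbf v\|^2$$

for all $s$-sparse $\mathbf v$. Burstein, Iosevich and Krause [16, Th. 1.6] prove a theorem that implies the following. For all $m\ge2$ and $s\ge1$, there is a set $\Omega\subset\mathbb Z_m$ with $|\Omega|\le cs\log^2(2m)$ such that the matrix

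$$\big(|\Omega|^{-1/2}e(-f\ell/m)\big)_{f\in\Omega,\ \ell\in[m]}$$

has the RIP of order $s$. The earlier theorem of Haviv and Regev [17] could be used instead, at the cost of one more logarithm.

Put $s=\lceil\sqrt{DL/Q}\rceil$ and $s'=\lceil\sqrt{DQ/L}\rceil$. Fix such sets $\Omega\subset\mathbb Z_{m_1}$ and $\Omega'\subset\mathbb Z_{m_2}$ for the orders $3s$ and $3s'$, and draw $\theta$ uniformly from $\mathbb Z_{m_1}$. Send three groups of probes: the tones $\Omega$, the impulses $\Omega'$, and the tones $\Omega+\theta$. Each group has energy $\mathcal E/6$, shared equally among its probes. After rescaling, Lemma 1 yields

$$\mathbf y_i=\mathbf A_i\mathbf h+\mathbf z_i,\qquad \mathbf z_i\sim\mathcal{CN}\big(\mathbf 0,(48/\mathcal E)\mathbf I\big),\qquad i=1,2,3,$$

where each $\mathbf A_i$ has columns of unit norm. The maps $\mathbf A_1$ and $\mathbf A_3$ act on each column of $\mathbf h$ separately, with the RIP of order $3s$. The map $\mathbf A_2$ acts on each row separately, with the RIP of order $3s'$.

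The estimator first solves the convex program

$$\tilde{\mathbf h}\in\arg\min_{\mathbf g}\Big\{\|\mathbf g\|_1+3D\max_{i=1,2}\|\mathbf A_i^\dagger(\mathbf y_i-\mathbf A_i\mathbf g)\|_\infty\Big\}. \tag{6}$$

Let $\mathcal H$ keep the $s$ largest entries of each column of an array, and then the $D$ largest of those. Starting from $\mathbf u_0=\mathbf 0$, the estimator iterates

$$\mathbf u_{n+1}=\mathcal H\big(\mathbf u_n+\mathbf A_3^\dagger(\mathbf y_3-\mathbf A_3\tilde{\mathbf h}-\mathbf A_3\mathbf u_n)\big) \tag{7}$$

and returns $\widehat{\mathbf h}=\tilde{\mathbf h}+\mathbf u_n$ at $n=\lceil\log_2D\rceil$.

*Theorem 3:* Let $N_o\ge4N$ be a power of two and let $D$ satisfy (1). The scheme above has overhead at most $c_5\sqrt{DN}\log^2N_o$. For every $D$-sparse $\mathbf h$,

$$\mathbb E\|\widehat{\mathbf h}-\mathbf h\|^2\le c_6\cdot\log N\cdot\frac D{\mathcal E},$$

where the expectation is over the noise and $\theta$.

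The proof is in Appendix C. The error has the same order as in [1, Th. 1], and it is attained with arbitrarily strong data present in the packet.

## V. Discussion

Firstly, the two savings identified in [1] fare differently under exact separation. Up to logarithmic factors, the MSE still improves by $N/D$, while the overhead improves by $\sqrt{N/D}$ and no more. The theorems of [1] are not contradicted, since they concern the sensing matrices in the absence of data.

Secondly, exactness in (2) is a real hypothesis. Theorem 1 makes no claim about receivers that tolerate residual interference, adapt their front end to the channel, or estimate the channel and the data jointly. The results are also statements about orders of growth. The constants have not been optimized, and those in Theorems 1 and 2 are far from practical values.

Lastly, two questions remain open. Without an oracle, the least overhead for an MSE of order $D\log N/\mathcal E$ is located only between the orders $\sqrt{DN}/\log\log N$ and $\sqrt{DN}\log^2N_o$. Also, Theorems 2 and 3 hold for each channel with a random pilot pattern. We have not shown that one deterministic pattern achieves the same bounds for all channels.

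## Appendix

### A. Proof of Theorem 1

Let $m=2N_o$, and pad all vectors with zeros so that they are indexed by $\mathbb Z_m$. For $\xi\in\mathbb Z_m^2$, define $(\mathbf W_\xi\mathbf v)_t=e(\xi_2t/m)v_{t-\xi_1}$. These matrices are unitary, and $\mathbf W_\xi\mathbf W_{\xi'}$ is a unimodular multiple of $\mathbf W_{\xi+\xi'}$. Averaging over modulations and translations shows that, for uniform $\xi$ and any matrix $\mathbf G$,

$$\mathbb E_\xi\big[\mathbf W_\xi\mathbf G\mathbf W_\xi^\dagger\big]=\mathbb E_\xi\big[\mathbf W_\xi^\dagger\mathbf G\mathbf W_\xi\big]=\frac{\operatorname{tr}\mathbf G}{m}\,\mathbf I. \tag{8}$$

For $(\ell,k)\in\mathbb Z^2$, put $\mathbf U_{\ell,k}=\mathbf W_{(\ell,2k)}$. When $\lambda\in\Lambda$, $\mathbf U_\lambda$ agrees with $\boldsymbol\Pi_\lambda$ on $\mathbb C^{N_o}$.

Let $d(t,u)$ be the dimension of $\sum_\lambda\mathbf U_\lambda\mathcal V$, where $\lambda$ ranges over a $t\times u$ rectangle in $\mathbb Z^2$. It does not depend on the position of the rectangle. The space $\sum_{\lambda\in\Lambda}\mathbf U_\lambda^\dagger\mathcal V$ is supported on $\tilde N_o+L-1$ coordinates and is orthogonal to $\mathcal S$. Since $R\ge L-1$,

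$$d(L,Q)\le R+L-1\le2R. \tag{9}$$

The first lemma shows that this dimension continues to grow with the side of the rectangle, rather than with its area.

*Lemma 2:* If $d(L,Q)<N/4$, then $d(\tau L,\tau Q)\le8\tau\,d(L,Q)$ for every integer $\tau\ge1$.

*Proof:* Fix a basis $\{\mathbf v_i\}$ of $\mathcal V$. Order the triples $(\ell,k,i)$ with $\ell,k\ge0$ by the weight $\ell/L+k/Q$, breaking ties by $\ell$ and then by $i$. Call a triple *new* if $\mathbf U_{\ell,k}\mathbf v_i$ lies outside the span of the vectors of all earlier triples. The order is invariant under translation of $(\ell,k)$. Applying a shift to a linear dependence therefore shows that, if $(\ell,k,i)$ is not new, then neither is $(\ell',k',i)$ for any $\ell'\ge\ell$ and $k'\ge k$.

Tile the quadrant by translates of the block $[\lceil L/2\rceil]\times[\lceil Q/2\rceil]$. The first block lies in $\Lambda$, and the vectors of new triples are linearly independent. So the first block contains at most $d(L,Q)$ new triples. By the monotonicity above, so does every other block.

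The first block has at least $N/4>d(L,Q)$ points, so for each $i$ it contains a triple that is not new. Hence new triples occur only in blocks that touch an axis.

The points of $[\tau L]\times[\tau Q]$ have weight below $2\tau$. Thus $d(\tau L,\tau Q)$ is at most the number of new triples of weight below $2\tau$. These lie in at most $4\tau$ blocks along each axis. ■

*Lemma 3:* For integers $a,\kappa\ge1$, there is a polynomial $p$ of degree less than $a$ whose coefficients satisfy $\sum|p_\ell|^2=1$ and $\max|p_\ell|^2\le\kappa^2/a$, such that

$$\frac1n\sum_{F<|\nu|\le n/2}|p(e(\nu/n))|^2\le2\cdot4^{-\kappa}$$

for all integers $n\ge1$ and $F\ge\kappa n/a$.

*Proof:* Let $\beta=\lceil a/\kappa\rceil$ and $\tilde p(z)=(1+z+\dots+z^{\beta-1})^\kappa$. Its degree is $\kappa(\beta-1)<a$. It has at most $\kappa\beta$ coefficients, each at most $\beta^{\kappa-1}$, and they sum to $\beta^\kappa$. Their squares therefore sum to at least $\beta^{2\kappa-1}/\kappa$.

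For $0<|\theta|\le1/2$ we have $|\tilde p(e(\theta))|\le(2|\theta|)^{-\kappa}$. Since $F\ge n/\beta$, the tail sum for $\tilde p$ is at most

$$\frac2n\int_{n/\beta}^\infty\Big(\frac n{2\nu}\Big)^{2\kappa}d\nu=\frac{2\beta^{2\kappa-1}4^{-\kappa}}{2\kappa-1}.$$

Normalizing $\tilde p$ proves the lemma. ■

We now prove part (i). Put

$$R_0=\min\{aQ,bL\},\qquad \kappa=\lfloor R_0/(10^5R)\rfloor.$$

If $\kappa=0$, the claim follows from (3). Assume $\kappa\ge1$ and let $\tau=\lceil\kappa N_o/R_0\rceil$. Since $R_0\le N\le N_o$,

$$\tau\le2\kappa N_o/R_0,\qquad \tau L\ge\kappa N_o/b,\qquad \tau Q\ge\kappa N_o/a.$$

*Step 1: A small subspace.* Let $\mathbf w$ be the projection of $\mathbf x$ onto $\sum_{\lambda\in\mathcal B}\mathbf U_\lambda^\dagger\mathcal V$. Then $\|\mathbf w\|^2\le\mathcal E$, and $\mathbf P_{\mathcal V}\mathbf U_\lambda\mathbf x=\mathbf P_{\mathcal V}\mathbf U_\lambda\mathbf w$ for $\lambda\in\mathcal B$. Put

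$$\mathcal C=[\min\{N_o,\tau L\}]\times[\min\{N_o,\tau Q\}].$$

Let $\mathbf P$ project onto the span of the vectors $\mathbf U_\mu\mathbf U_\lambda\mathbf w$ with $\mu\in\mathcal C$ and $\lambda\in\mathcal B$. These vectors lie in the sum of the shifts of $\mathcal V$ over a $3\tau L\times3\tau Q$ rectangle. As $2R<N/4$, Lemma 2 and (9) give

$$\operatorname{rank}\mathbf P\le48\tau R\le96\cdot10^{-5}N_o. \tag{10}$$

*Step 2: A localized channel.* Let $p$ and $q$ be the polynomials of Lemma 3 for $(a,\kappa)$ and $(b,\kappa)$. With $(\ell_0,k_0)$ the lowest corner of $\mathcal B$, set

$$g_{\ell,k}=p_{\ell-\ell_0}\,q_{k-k_0},\qquad \mathbf A=\sum_{\lambda\in\mathcal B}g_\lambda\mathbf U_\lambda.$$

Let $\mathbf F_1$ project onto the times within $2\tau L$ of a multiple of $N_o$. Let $\mathbf F_2$ project onto the Fourier vectors $(e(\nu t/m))_t$ with $-2\tau Q\le\nu\le6\tau Q$. Their ranks are at most $10\min\{N_o,\tau L\}$ and $9\min\{N_o,\tau Q\}$. Hence $\mathbf F=\mathbf F_1\mathbf F_2$ satisfies

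$$\|\mathbf F\|_F^2=\frac{\operatorname{rank}\mathbf F_1\cdot\operatorname{rank}\mathbf F_2}{m}\le\frac{90|\mathcal C|}m. \tag{11}$$

Fix $\mu\in\mathcal C$. Row $t$ of $\mathbf A$ has norm $|q(e(t/N_o))|$, and $\mathbf U_\mu$ moves rows by less than $\tau L$. Lemma 3 with $n=N_o$ and $F=\tau L$ gives

$$\|(\mathbf I-\mathbf F_1)\mathbf U_\mu\mathbf A\|_F^2\le2m\,4^{-\kappa}.$$

Similarly, $\mathbf U_\mu\mathbf A$ maps the unit Fourier vector of frequency $\nu$ to a vector of norm $|p(e(-\nu/m))|$ with frequencies in $\nu+[0,4\tau Q]$. Lemma 3 with $n=m$ and $F=2\tau Q$ gives the same bound for $\mathbf F_2$. Since $\mathbf I-\mathbf F=(\mathbf I-\mathbf F_1)+\mathbf F_1(\mathbf I-\mathbf F_2)$,

$$\|(\mathbf I-\mathbf F)\mathbf U_\mu\mathbf A\|_F^2\le8m\,4^{-\kappa}. \tag{12}$$

*Step 3: Half of its translates are almost invisible.* Put $\mathbf F_\xi=\mathbf W_\xi\mathbf F\mathbf W_\xi^\dagger$ and $\mathbf w_\xi=\mathbf W_\xi\mathbf A\mathbf W_\xi^\dagger\mathbf w$. Then $\mathbf w_\xi=\sum_{\lambda\in\mathcal B}(\mathbf g_\xi)_\lambda\mathbf U_\lambda\mathbf w$, where

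$$(\mathbf g_\xi)_{\ell,k}=g_{\ell,k}\,e\big((\xi_2\ell-2k\xi_1)/m\big).$$

With $\mu$ uniform on $\mathcal C$, define

$$\gamma_\xi=\frac m{|\mathcal C|}\|\mathbf P\mathbf F_\xi\|_F^2,\qquad \epsilon_\xi^2=\mathbb E_\mu\|(\mathbf I-\mathbf F_\xi)\mathbf U_\mu\mathbf w_\xi\|^2.$$

The matrices $\mathbf U_\mu$, $\mu\in\mathcal C$, are distinct members of the family $\{\mathbf W_{\xi'}\}$. Extending the sum over $\mu$ to the whole family and using (8) gives

$$\mathbb E_\mu\|\mathbf P\mathbf F_\xi\mathbf U_\mu\mathbf w_\xi\|^2\le\gamma_\xi\|\mathbf w_\xi\|^2.$$

Each $\mathbf U_\mu\mathbf w_\xi$ lies in the range of $\mathbf P$. The triangle inequality therefore yields

$$\|\mathbf w_\xi\|=\big(\mathbb E_\mu\|\mathbf P\mathbf U_\mu\mathbf w_\xi\|^2\big)^{1/2}\le\sqrt{\gamma_\xi}\,\|\mathbf w_\xi\|+\epsilon_\xi.$$

By (8), (10) and (11),

$$\mathbb E_\xi\gamma_\xi=\frac{\operatorname{rank}\mathbf P\cdot\|\mathbf F\|_F^2}{|\mathcal C|}\le45\cdot96\cdot10^{-5}<\frac1{16}.$$

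Since $\mathbf U_\mu$ and $\mathbf W_\xi$ commute up to a phase, (8) and (12) give $\mathbb E_\xi\epsilon_\xi^2\le8\cdot4^{-\kappa}\mathcal E$. By Markov's inequality, at least half of all $\xi$ satisfy both $\gamma_\xi\le1/4$ and $\epsilon_\xi^2\le32\cdot4^{-\kappa}\mathcal E$. For these $\xi$,

$$\|\mathbf X_{\mathcal B}\mathbf g_\xi\|^2=\|\mathbf P_{\mathcal V}\mathbf w_\xi\|^2\le4\epsilon_\xi^2\le128\cdot4^{-\kappa}\mathcal E.$$

*Step 4: The error.* We may assume that $\mathbf G=\mathbf X_{\mathcal B}^\dagger\mathbf X_{\mathcal B}$ is invertible. The $\mathbf g_\xi$ are unit vectors, and

$$\mathbb E_\xi[\mathbf g_\xi\mathbf g_\xi^\dagger]=\operatorname{diag}(|g_\lambda|^2)\preceq\frac{\kappa^4}{ab}\mathbf I.$$

Hence

$$\frac{\kappa^4}{ab}\operatorname{tr}(\mathbf G^{-1})\ge\mathbb E_\xi\big[\mathbf g_\xi^\dagger\mathbf G^{-1}\mathbf g_\xi\big]\ge\mathbb E_\xi\Big[\frac1{\mathbf g_\xi^\dagger\mathbf G\mathbf g_\xi}\Big]\ge\frac{4^\kappa}{256\,\mathcal E}.$$

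As $4^\kappa/\kappa^4\ge c\,2^\kappa$, part (i) follows.

For part (ii), take $a=\lfloor\sqrt{DL/Q}\rfloor$ and $b=\lfloor\sqrt{DQ/L}\rfloor$. By (1), $1\le a\le L$ and $1\le b\le Q$. Moreover $D/4\le ab\le D$ and $R_0\ge\sqrt{DN}/2$.

Give the coefficients on $\mathcal B$ the prior $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, and set the others to zero. The worst-case MSE of any estimator is at least the Bayes risk $\mathbb E\operatorname{tr}((\mathbf G+\sigma^{-2}\mathbf I)^{-1})$, where the expectation is over the scheme. Let $\sigma\to\infty$, and apply monotone convergence and part (i). ■

### B. Proof of Theorem 2

We need polynomials that pick out one node and vanish exactly at all the others, with no logarithmic loss in the degree. Let $\Delta_r(z)=r^{-1}\sum_{n\in[r]}z^n$.

*Lemma 4:* Let $r\ge300$ be an integer, and let $z_1,\dots,z_s$ be distinct points on the unit circle. Call $z_p$ *isolated* if $|z_p-z_q|>900/r$ for all $q\ne p$. For all but at most $s/64$ of the isolated points $z_p$, there is a polynomial $P_p$ of degree less than $2r$ such that

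$$P_p(z_p)=1,\qquad P_p(z_q)=0\ \ (q\ne p),\qquad |P_p(z)|\le c_7|\Delta_r(z/z_p)|\ \ (|z|=1).$$

*Proof:* Put $\rho=300/r$ and $\boldsymbol\psi_z=r^{-1/2}(z^n)_{n\in[r]}$. Let $\mathbf P$ project onto the span of the $\boldsymbol\psi_{z_q}$. The mean of $\|\mathbf P\boldsymbol\psi_w\|^2$ over the unit circle is at most $s/r$. So the set where it exceeds $3/4$ has normalized measure at most $4s/(3r)$.

The arcs $\{|w-z_p|\le\rho\}$ around the isolated points are disjoint, and each has measure at least $\rho/\pi$. At most $4\pi s/900<s/64$ of them lie entirely in that set. For any other isolated $z_p$, choose $w$ on its arc such that $\mathbf v=(\mathbf I-\mathbf P)\boldsymbol\psi_w$ has norm at least $1/2$.

The polynomial $f(z)=\mathbf v^\dagger\boldsymbol\psi_z/\|\mathbf v\|$ has degree less than $r$ and vanishes at every node. It satisfies $|f|\le1$ on the unit circle and $|f(w)|\ge1/2$. On the disc $|z-w|\le4\rho$ we therefore have $|f|\le(1+4\rho)^r\le\exp(1200)$. By Jensen's formula, the number of zeros $\zeta_i$ of $f$ in $|z-w|\le2\rho$, counted with multiplicity, is bounded by an absolute constant. Move these zeros out of that disc by setting

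$$\tilde f(z)=f(z)\prod_i\frac{z-w-3\rho}{z-\zeta_i}.$$

Each factor has modulus at most $6$ when $|z-w|\ge3\rho$, and at least $1$ at $z=w$. By the maximum principle, $|\tilde f|\le C$ on the unit circle and on $|z-w|\le3\rho$, for an absolute constant $C$. Also $|\tilde f(w)|\ge1/2$.

The function $\log(C/|\tilde f|)$ is nonnegative and harmonic on $|z-w|<2\rho$. Harnack's inequality gives $C/|\tilde f(z_p)|\le(2C)^3$. The other nodes are farther than $2\rho$ from $w$, so they remain zeros of $\tilde f$. Take $P_p(z)=\Delta_r(z/z_p)\tilde f(z)/\tilde f(z_p)$. ■

*The pilots.* There is one stage for each integer $i\ge0$ with $D_i=D/16^i\ge1$. Put

$$u_i=8\sqrt{D_iL/Q},\qquad u_i'=8\sqrt{D_iQ/L},\qquad \mathcal E_i=2^{-i}\mathcal E/8.$$

If $u_i\ge1$, let $r_i=\lceil10^72^iu_i\rceil$ and send the $2r_i$ tone probes with labels $f_i+\alpha_in$, $n\in[2r_i]$. They share the energy $\mathcal E_i$ equally. Here $f_i$ is uniform on $\mathbb Z_{m_1}$, and $\alpha_i$ is uniform on its odd residues. If $u_i'\ge1$, send impulse probes in the same way, with $u_i'$ and $m_2$ in place of $u_i$ and $m_1$. All these choices are independent.

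The total energy is at most $\mathcal E/2$. We have $2^iu_iQ=2^iu_i'L=8\cdot2^{-i}\sqrt{DN}$, and $L\le\sqrt{DN}$ by (1). Lemma 1 therefore gives overhead at most $c_3\sqrt{DN}$.

*The nodes.* At stage $i$, assign to delay $\ell$ the node $z_\ell=e(-\alpha_i\ell/m_1)$. These nodes are distinct. For $p\ne q$, the ratio $z_q/z_p$ equals $e(n/2^d)$, where $d\ge1$ is fixed and $n$ is uniform on the odd residues modulo $2^d$. Since $|1-e(\theta)|\ge4|\theta|$ for $|\theta|\le1/2$, counting residues gives

$$\Pr(|z_p-z_q|\le t)\le t\qquad(t>0). \tag{13}$$

On the unit circle, $|\Delta_r(z)|\le\min\{1,2/(r|1-z|)\}$. Hence

$$\mathbb E|\Delta_r(z_q/z_p)|^2\le\int_0^1\frac{2\,dt}{r\sqrt t}=\frac4r. \tag{14}$$

Doppler indices receive nodes from the impulse probes in the same way. The known phases in (5) affect none of the estimates below.

*Resolving the coefficients.* Let $\mathcal I_i$ be the set of positions still unresolved before stage $i$, so that $\mathcal I_0=\mathcal I$. If $|\mathcal I_i|>D_i$, stop and declare failure. Otherwise call a column *light* if it has at most $u_i$ unresolved positions, and a row *light* if it has at most $u_i'$. Apply Lemma 4 to the nodes of the unresolved positions in each nonempty light column and row. A position is *resolved* if it receives a polynomial from its column or its row.

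A position can remain unresolved for three reasons.

1. Neither its row nor its column is light. There are at most $(D_i/u_i)(D_i/u_i')=D_i/64$ such positions.
2. It is one of the exceptions in Lemma 4. There are at most $2D_i/64$ of these.
3. It is not isolated in a light row or column. By (13), the expected number of these, given the earlier stages, is at most $1800\cdot10^{-7}2^{-i}D_i$.

By Markov's inequality, the third count exceeds $D_i/64$ with probability at most $0.012\cdot2^{-i}$. Otherwise $|\mathcal I_{i+1}|\le D_i/16=D_{i+1}$. Summing over $i$ shows that all of $\mathcal I$ is resolved with probability at least $0.95$.

*The estimates.* Suppose that position $p$ is resolved at stage $i$ through its column, and suppress the column index. Subtract the estimates made at earlier stages from the outputs (4), and rescale. This gives

$$Y_n=\sum_\ell\eta_\ell\,e(-f_i\ell/m_1)\,z_\ell^n+\text{noise},\qquad n\in[2r_i],$$

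with noise variance $16r_i/\mathcal E_i$. Here $\eta_\ell=h_\ell-\widehat h_\ell$ if $\ell$ was resolved earlier, and $\eta_\ell=h_\ell$ otherwise.

Write $P_p(z)=\sum_n\beta_nz^n$ and set $\widehat h_p=e(f_ip/m_1)\sum_n\beta_nY_n$. Then

$$\widehat h_p-h_p=\sum_{q\text{ resolved earlier}}\eta_q\,e\big(f_i(p-q)/m_1\big)P_p(z_q)+\text{noise}.$$

By Parseval's identity $\sum|\beta_n|^2\le c_7^2/r_i$, so this noise has variance at most $16c_7^2/\mathcal E_i$.

Neither $P_p$ nor the event that $p$ is resolved depends on $f_i$. Averaging over $f_i$ thus removes the cross terms. By (14), given the earlier stages, the expected squared error contributed by $p$ is at most

$$\frac{16c_7^2}{\mathcal E_i}+\frac{4c_7^2}{r_i}\sum_{q\text{ resolved earlier}}|\eta_q|^2,$$

where the sum is over the same column. Positions resolved only through their rows are treated identically.

Let $\Xi_i$ be the expected total squared error of the positions resolved before stage $i$. A light column has at most $u_i$ unresolved positions, and $u_i/r_i\le10^{-7}2^{-i}$. The same holds for rows. Hence $\Xi_0=0$ and

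$$\Xi_{i+1}\le(1+c_7^22^{-i})\,\Xi_i+32c_7^2D_i/\mathcal E_i.$$

Since $D_i/\mathcal E_i=8^{1-i}D/\mathcal E$, every $\Xi_i$ is at most $cD/\mathcal E$. By Markov's inequality, with probability at least $0.95$ over the labels, the total squared error averaged over the noise is at most $20cD/\mathcal E$.

With probability at least $0.9$, this bound holds and all of $\mathcal I$ is resolved. In that case $\widehat{\mathbf h}$ is a linear unbiased estimator for channels supported on $\mathcal I$, plus independent noise. By the Gauss–Markov theorem, $\mathrm{MSE}_*(\mathcal I)$ is no larger than its MSE. ■

### C. Proof of Theorem 3

By (1), each of $L$, $sQ$ and $s'L$ is at most $2\sqrt{DN}$. The overhead bound follows from Lemma 1.

*A bound for one row or column.* Let $\boldsymbol\Phi$ have the RIP of order $3s$, and let $1\le t\le s$ be an integer. Split a vector $\mathbf v$ into blocks $\mathcal T_0,\mathcal T_1,\dots$ of $t$ entries in decreasing order of magnitude. Then $\sum_{n\ge1}\|\mathbf v_{\mathcal T_n}\|\le\|\mathbf v\|_1/\sqrt t$.

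Restrict the identity $\mathbf v=\boldsymbol\Phi^\dagger\boldsymbol\Phi\mathbf v+(\mathbf I-\boldsymbol\Phi^\dagger\boldsymbol\Phi)\mathbf v$ to $\mathcal T_0$, and apply the RIP to each block. This gives

$$\|\mathbf v_{\mathcal T_0}\|\le\sqrt t\,\|\boldsymbol\Phi^\dagger\boldsymbol\Phi\mathbf v\|_\infty+\tfrac19\big(\|\mathbf v_{\mathcal T_0}\|+\|\mathbf v\|_1/\sqrt t\big).$$

Hence every set $\mathcal T$ of at most $t$ indices satisfies

$$\|\mathbf v_{\mathcal T}\|\le\tfrac98\sqrt t\,\|\boldsymbol\Phi^\dagger\boldsymbol\Phi\mathbf v\|_\infty+\frac{\|\mathbf v\|_1}{8\sqrt t}. \tag{15}$$

*The convex program.* Let $\mathcal I$ be the support of $\mathbf h$, and put

$$\boldsymbol\eta=\mathbf h-\tilde{\mathbf h},\qquad \nu=\max_{i=1,2}\|\mathbf A_i^\dagger\mathbf A_i\boldsymbol\eta\|_\infty,\qquad \zeta=\max_{i=1,2}\|\mathbf A_i^\dagger\mathbf z_i\|_\infty.$$

At most $D/s\le s'$ columns contain more than $s$ points of $\mathcal I$. So $\mathcal I$ splits into a set with at most $s$ points per column and a set with at most $s'$ points per row. Apply (15) with $t=|\mathcal T|$ to the first set column by column, and to the second set row by row. The Cauchy–Schwarz inequality then gives

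$$\|\boldsymbol\eta_{\mathcal I}\|_1\le\tfrac98D\nu+\tfrac14\|\boldsymbol\eta\|_1.$$

Comparing the objective in (6) at $\tilde{\mathbf h}$ and at $\mathbf h$ gives

$$\|\boldsymbol\eta\|_1-2\|\boldsymbol\eta_{\mathcal I}\|_1+3D(\nu-\zeta)\le3D\zeta.$$

Together these yield $\frac12\|\boldsymbol\eta\|_1+\frac34D\nu\le6D\zeta$. With $\gamma=12\zeta$, we obtain

$$\|\boldsymbol\eta\|_1\le D\gamma,\qquad \tfrac98\nu\le\gamma.$$

*The structure of the error.* Call a row of $\boldsymbol\eta$ *heavy* if its $\ell_1$ norm exceeds $s'\gamma$. There are at most $D/s'\le s$ heavy rows.

Every other row $\mathbf v$ satisfies $\|\mathbf v\|^2\le9\gamma\|\mathbf v\|_1$. This is immediate if $\|\mathbf v\|_1\le\gamma$. Otherwise take $t=\lceil\|\mathbf v\|_1/\gamma\rceil\le s'$ in (15) and add the remaining blocks, to get

$$\|\mathbf v\|\le\sqrt t\,\gamma+\tfrac98\|\mathbf v\|_1/\sqrt t\le3\sqrt{\gamma\|\mathbf v\|_1}.$$

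Let $\mathbf u$ consist of the entries of $\boldsymbol\eta$ that lie in heavy rows and exceed $\gamma$ in magnitude, and put $\mathbf w=\boldsymbol\eta-\mathbf u$. Then

$$\|\mathbf u\|\le D\gamma,\qquad \|\mathbf w\|^2\le9\gamma\|\boldsymbol\eta\|_1\le9D\gamma^2.$$

Moreover, $\mathbf u$ belongs to the set $\mathcal M$ of arrays with at most $D$ nonzero entries and at most $s$ in each column.

*The thresholding steps.* The map $\mathcal H$ returns a nearest point of $\mathcal M$. Let $\mathbf g$ be its argument in (7), so that

$$\mathbf g-\mathbf u=(\mathbf I-\mathbf A_3^\dagger\mathbf A_3)(\mathbf u_n-\mathbf u)+\mathbf A_3^\dagger\mathbf A_3\mathbf w+\mathbf A_3^\dagger\mathbf z_3.$$

Let $\mathcal T$ be the union of the supports of $\mathbf u$, $\mathbf u_n$ and $\mathbf u_{n+1}$. It has at most $3D$ points, and at most $3s$ in each column. The inequality $\|\mathbf g-\mathbf u_{n+1}\|\le\|\mathbf g-\mathbf u\|$ remains true after restriction to $\mathcal T$. With $\zeta_3=\|\mathbf A_3^\dagger\mathbf z_3\|_\infty$, the RIP gives

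$$\|\mathbf u_{n+1}-\mathbf u\|\le2\|(\mathbf g-\mathbf u)_{\mathcal T}\|\le\tfrac29\|\mathbf u_n-\mathbf u\|+2\sqrt{10/9}\,\|\mathbf A_3\mathbf w\|+2\sqrt{3D}\,\zeta_3.$$

After $\lceil\log_2D\rceil$ steps, therefore,

$$\|\widehat{\mathbf h}-\mathbf h\|\le\|\mathbf w\|+\gamma+3\|\mathbf A_3\mathbf w\|+5\sqrt D\,\zeta_3.$$

The array $\mathbf w$ is determined by $\mathbf h$, $\mathbf z_1$ and $\mathbf z_2$, so it is independent of $\theta$. Each label in $\Omega+\theta$ is uniform on $\mathbb Z_{m_1}$, whence $\mathbb E_\theta\|\mathbf A_3\mathbf w\|^2=\|\mathbf w\|^2$. It follows that

$$\mathbb E\|\widehat{\mathbf h}-\mathbf h\|^2\le cD\,\mathbb E[\zeta^2+\zeta_3^2].$$

Finally, each of $\zeta^2$ and $\zeta_3^2$ is the maximum of at most $2N$ exponential variables of mean $48/\mathcal E$. By a union bound, each has expectation at most $48(1+\log2N)/\mathcal E$. This proves the theorem. ■
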